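# Nonhermitean Random Matrices at a Structural Change: Critical Statistics of Resonances with Time-Reversal Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a GOE matrix and $\Gamma$ a bounded real symmetric matrix. When two cuts of the hermitean model $H+\Gamma$ merge inside a spectral gap of $\Gamma$, two islands of eigenvalues of $H+e^{i\phi}\Gamma$ touch. For every fixed nonreal $e^{i\phi}$, we prove that all correlation functions of the eigenvalues and their Petermann factors converge at this point, on the scale $N^{-1/4}$ and throughout the critical window. The limits are explicit finite-dimensional integrals. In the coordinate given by the conformal map between the two models, they depend only on the Pearcey parameter of the hermitean model, and not otherwise on $\Gamma$ or $\phi$. The result covers the splitting of the resonance cloud in the Mahaux–Weidenmüller model when the number of channels is a fixed fraction of $N$.

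## 1. Introduction

The resonances of a chaotic system coupled to many open channels form a cloud in the complex plane [1–3]. At a critical coupling the cloud splits in two. One part carries almost all of the decay width, and the other consists of trapped states. This is the random matrix form of the superradiance transition.

Janik, Nowak, Papp, Wambach and Zahed [4] showed that the boundary of the cloud is a conformal image of the cuts of a hermitean model. The cloud therefore splits exactly when the hermitean spectrum opens a gap. Hall and Ho [5] later made the large $N$ density and its boundary rigorous. These results do not describe individual resonances at the transition, where that density vanishes.

On the hermitean side the local statistics are of Pearcey type [6,7]. For nonhermitean matrices with independent entries, critical statistics were found by Liu and Zhang [8] and shown to be universal by Cipolloni, Erdős and Ji [9]. The model of [4], however, is time-reversal invariant. Its matrices are complex symmetric and belong to class AI$^\dagger$ [10], where the Schur decomposition no longer separates eigenvalues from eigenvectors. Results in this class include the resonance density for finitely many channels [11]. For the pure Gaussian ensemble they include the bulk and edge laws of one eigenvalue and its eigenvector [12], and the joint eigenvalue density [13]. To our knowledge, no critical point has been analyzed in this class, even at the level of the density.

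Here we determine all correlation functions at the transition, for Gaussian $H$ and for a merging point that lies in a gap of $\Gamma$. The conformal correspondence of [4] turns out to persist down to the mean spacing: it supplies the local coordinate and the only parameter of the limit.

Section 2 defines the model, and Section 3 states the theorem. Section 4 uses free random variables to control all invariant subspaces near the critical point. Section 5 gives a Kac–Rice formula for these subspaces, and Sections 6 and 7 evaluate it. This extends the one-eigenvector method of [14,12] and is related to the partial Schur method of [15]. Section 8 derives the density, the level repulsion and the constants for the two scattering models of [4].

## 2. Resonance Model and its Hermitean Analogue

Let $H$ be real symmetric of size $N$, with density proportional to $\exp(-\frac N4\operatorname{tr}H^2)$. Let $\Gamma=\Gamma_N$ be deterministic and real symmetric, with eigenvalues $\gamma_n$, and write $\langle F\rangle=N^{-1}\sum_nF(\gamma_n)$. We study
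$$X=H+\lambda\Gamma,\qquad \lambda=e^{i\phi},\qquad \eta=\lambda-\bar\lambda\ne0,$$
with $\phi$ fixed. Resonance scattering corresponds to $\phi=\pm\pi/2$. Put
$$G_\Gamma(\omega)=\langle(\omega-\gamma)^{-1}\rangle,\qquad Z_\phi(\omega)=\lambda\omega+\bar\lambda G_\Gamma(\omega).$$
Then $Z_0(\omega)$ is the Blue's function of $H+\Gamma$ evaluated at $G_\Gamma(\omega)$, and the conformal map of [4] is $Z_{\pi/2}\circ Z_0^{-1}$.

For real $u=u_N$ let $m_j=\langle(\gamma-u)^{-j}\rangle$ and $a=m_4$. Our assumption is that, for some constant $C_0$,
$$\|\Gamma\|\le C_0,\quad \operatorname{dist}(u,\operatorname{spec}\Gamma)\ge 1/C_0,\quad m_3=0,\quad t_N:=(m_2-1)\sqrt{N/a}\to t\in\mathbb R. \tag{1}$$
The condition $m_3=0$ only places $u$ at the minimum of $m_2$ in a gap of $\Gamma$. Set
$$\epsilon=(aN)^{-1/4},\qquad U_t(\zeta)=\tfrac14\zeta^4+\tfrac t2\zeta^2 .$$
Taylor expansion gives
$$Z_0(u+\epsilon\zeta)=Z_0(u)-a\epsilon^3U_{t_N}'(\zeta)+O(\epsilon^4),\qquad Z_\phi(u+\epsilon\zeta)=Z_\phi(u)+\eta\epsilon\zeta+O(\epsilon^3).$$
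The end-points of the hermitean cuts come from the zeros of $Z_0'$. Two of them merge at $t=0$, and $U_t$ is the Pearcey action.

For an eigenvalue $z_j$ of $X$ with unit eigenvector $v_j$, the Petermann factor is $\mathcal K_j=|v_j^Tv_j|^{-2}$. The local variables are
$$\zeta_j=\frac{z_j-Z_\phi(u)}{\eta\epsilon},\qquad \rho_j=\frac{|\eta|^2N}{a\,\mathcal K_j}. \tag{2}$$

## 3. Critical Statistics

We write $|\cdot|$ for the Hilbert–Schmidt norm. It normalizes all Lebesgue measures and delta functions on spaces of matrices. We also write $\operatorname{as}M=(M-M^T)/2$.

For matrices over the complexified quaternions, $\dagger$ denotes transposition followed by quaternion conjugation, and $\operatorname{tr}$ is half the trace of the complex matrix of twice the size. If $M=M^\dagger$, then $\operatorname{Qdet}M$ is the Pfaffian square root of the determinant of that complex matrix, with $\operatorname{Qdet}1=1$ [16]. It equals $\det M$ for complex symmetric $M$, and it obeys the usual congruence and Schur complement formulas.

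Fix $k\ge1$. The integration variables are $A\in\mathbb C^{k\times k}$, complex symmetric $k\times k$ matrices $P$ and $Q$, and $Y\in\mathbb H^{k\times k}=\mathbb R^{4k^2}$. Put
$$d\mathfrak m=\delta(\operatorname{as}QA)\,dA\,dP\,dQ .$$
This measure is locally finite and has polynomial growth. Indeed, in terms of the singular values $q_j$ of $Q$, the delta function gives $\prod_{j<l}(q_j^2+q_l^2)^{-1}$, while $dQ$ gives $\prod_jq_j\prod_{j<l}|q_j^2-q_l^2|$.

Let $w_1,\dots,w_k$ be the eigenvalues of $A$, and let $\mathbf w=\operatorname{diag}(w_1,\dots,w_k,\bar w_1,\dots,\bar w_k)$. Define
$$\Omega=\begin{pmatrix}A&\bar P\\0&\bar A\end{pmatrix},\quad \Upsilon=\Omega+\Omega^*,\quad [Q]=\begin{pmatrix}0&\bar Q\\Q&0\end{pmatrix},\quad W=\mathbf w+i\begin{pmatrix}0&Y\\Y^\dagger&0\end{pmatrix}, \tag{3}$$
$$S_t=\tfrac14\big|t+\Upsilon^2-\Omega\Omega^*-[Q]\big|^2+\operatorname{tr}U_t(W)-\operatorname{tr}U_t(\mathbf w). \tag{4}$$
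Let $\varsigma=[1]$, and let $\iota_+=\binom10$ and $\iota_-=\binom01$ have size $2k\times k$. The matrices $D_j=(A-w_j)Q^{-1}$ are symmetric on the support of $\mathfrak m$. Put
$$\mathbf D=\operatorname{diag}(D_1,\dots,D_k,\bar D_1,\dots,\bar D_k),\qquad \boldsymbol\iota=\operatorname{diag}(\iota_+,\dots,\iota_+,\iota_-,\dots,\iota_-),$$
with $k$ copies of each $\iota_\pm$, and
$$\mathcal P=|\det Q|^{2k}\operatorname{Qdet}\begin{pmatrix}\mathbf D&\boldsymbol\iota^T\\ \boldsymbol\iota&1\otimes\varsigma\Upsilon+W\otimes\varsigma\end{pmatrix}. \tag{5}$$
In the ordinary determinant $\mathcal P^2$, the prefactor clears every $Q^{-1}$ by column multiplication. Hence $|\mathcal P|$ is polynomially bounded.

**Theorem.** *Assume (1), and fix $\phi\notin\pi\mathbb Z$ and $k\ge1$. Let $f$ be a bounded continuous symmetric function of $k$ pairs $(\zeta,\rho)\in\mathbb C\times[0,\infty)$, with bounded support in the $\zeta$'s. Then*
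$$\lim_{N\to\infty}\mathbb E\sum_{j_1<\dots<j_k}f\big((\zeta_{j_l},\rho_{j_l})_{l\le k}\big)=c_k\int f\big((w_l,|x_l^TQx_l|^2)_{l\le k}\big)\,\mathcal P\,e^{-S_t}\,dY\,d\mathfrak m . \tag{6}$$
*Here $x_l$ is a unit eigenvector of $A$ for $w_l$, the integral converges absolutely, and*
$$c_k=4^{k^2}(2\pi)^{-7k^2/2-2k}\prod_{j=0}^{k-1}j!\,.$$

The proof occupies Sections 4–7. We take $\Gamma$ diagonal and shift it so that $u=0$. Write $m=m_1$ and $\theta=m_2-1=a\epsilon^2t_N$, so that $Z_\phi(u)=-\bar\lambda m$. By (1), a fraction of the $\gamma_n$ bounded away from zero lies on each side of the gap. Let $R$ bound $|\zeta_j|$ on the support of $f$. Constants may depend on $C_0,t,\phi,k,R$.

## 4. Invariant Subspaces and Free Random Variables

A set of $k$ simple eigenvalues determines an invariant subspace $\mathcal E$. If the columns of $V$ form an orthonormal basis of $\mathcal E$, then $XV=VT$. Define $A,Q_0,Q,P$ by
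$$T=-\bar\lambda m+\eta A,\quad Q_0=V^TV,\quad Q=(1-\bar\lambda^2)Q_0,\quad P=V^T(\Gamma-m)V, \tag{7}$$
and put $r=|A|+|P|+|Q|^{1/2}+\epsilon$. We use the notation (3) for these matrices too. They become the variables of the theorem under the substitution
$$A\to\epsilon A,\qquad P\to\epsilon P,\qquad Q\to a\epsilon^2Q. \tag{8}$$

**Lemma 1.** *For every $r_0>0$ there is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. Every invariant subspace of dimension $k$ whose eigenvalues satisfy $|\zeta_j|\le R$ has $r\le r_0$.*

*Proof.* We first treat the free limit. Let $\gamma$ be self-adjoint and invertible on a Hilbert space, and suppose that $\ell^*\gamma^{-j}\ell=m,1,0$ for $j=1,2,3$. Then $L=-\gamma^{-1}\ell$ is an isometry with $L^*\gamma L=m$ and $L^*\gamma^{-1}L=0$. There is a factorization of the kind used in [17]:
$$x:=\ell+\ell^*+\lambda\gamma+\bar\lambda m=\lambda(1-\bar\lambda L^*)\,\gamma\,(1-\bar\lambda L).$$
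We claim that
$$xv=v',\quad Lv'=\lambda v'\qquad\Longrightarrow\qquad v'=0,\quad Lv=\lambda v. \tag{9}$$
Put $p=\gamma(1-\bar\lambda L)v$. Since $L^*v'=\bar\lambda v'$, the vector $y=p-v'/\eta$ satisfies $L^*y=\lambda y$. Thus $y$, and hence $p$, lies in the range of $L$. The two terms of $v=\bar\lambda Lv+\gamma^{-1}p$ are therefore orthogonal. As $\|Lv\|=\|v\|$, we get $p=0$, which proves (9).

The same statement holds for $x^*$ with $\bar\lambda$ in place of $\lambda$. Moreover, since $\lambda^2\neq1$ and $L^*\gamma L=m$,
$$Lv=\lambda v,\quad L\tilde v=\bar\lambda\tilde v\qquad\Longrightarrow\qquad(\tilde v,v)=(\tilde v,\gamma v)=0. \tag{10}$$

To return to matrices, we use strong asymptotic freeness [18, §4.2]. Let $s$ be a semicircular element free from $\Gamma_N$. Almost surely, for every noncommutative polynomial $F$,
$$\|F(H,\Gamma_N)\|\le\|F(s,\Gamma_N)\|+o(1). \tag{11}$$
We realize $s=\ell+\ell^*$ on Fock space, with $\ell^*b(\Gamma_N)\ell=\langle b\rangle$ for every function $b$ [19].

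Let $\mathcal F(H)$ be the infimum of $|(X+\bar\lambda m)V-\eta VA|$ over isometries $V$ and nilpotent $A$ with $|A|\le C$ and $|A|+|P|+|Q|^{1/2}\ge r_0/2$. This is a 1-Lipschitz function of $H$. Suppose its median tends to zero along a subsequence. By Gaussian concentration, $\mathcal F\to0$ almost surely along that subsequence. Fix a sample for which this and (11) hold, and pass to ultraproducts.

By (11), the limits of $H$ and $\Gamma_N$ define a representation of $C^*(s,\gamma)$. Any representation of a $C^*$-subalgebra extends to the whole algebra on a larger Hilbert space, so we may assume that $\ell$ acts as well. We obtain orthonormal systems satisfying $xV=\eta VA$ and $x^*\bar V=\bar\eta\bar V\bar A$, with $A$ nilpotent. Put $A$ in triangular form and apply (9) column by column. This gives $A=0$, $LV=\lambda V$ and $L\bar V=\bar\lambda\bar V$. Then (10) gives $P=Q=0$, a contradiction.

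The median is thus bounded below. By concentration, $\mathcal F\ge c$ and $\|H\|\le3$ with probability $1-e^{-c'N}$. For a subspace as in the lemma, the Schur form shows that $A$ is within $O(\epsilon)$ of a nilpotent matrix. If $r>r_0$, this would force $\mathcal F=O(\epsilon)$. ∎

There are at most $N^k$ subspaces, so we may restrict the sum in (6) to $r\le r_0$, with $r_0$ small and fixed.

## 5. Kac–Rice Formula

Call $\mathcal E$ generic if the singular values of $Q_0$ are distinct and lie in $(0,1)$. The eigenvalues of $X$ are almost surely simple, because the discriminant is a nonzero polynomial in $H$. Almost every complex symmetric matrix has only generic invariant $k$-subspaces, because the complex orthogonal group acts transitively on subspaces with $\det Q_0\ne0$. By Fubini's theorem, this holds almost surely in $H$ for almost every $\Gamma$. At fixed $N$, both $u$ and the expectation in (6) are continuous in $\Gamma$. We may therefore assume that all our subspaces are generic.

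Invariant subspaces are the zeros of the section $(1-VV^*)XV$ over the Grassmannian. Its derivative at a zero is a Sylvester map with real determinant $|\mathrm{Res}|^2$, where
$$\mathrm{Res}=\prod_{j=1}^k\det\big(z_j-X|_{\mathbb C^N/\mathcal E}\big)$$
and the $z_j$ are the eigenvalues of $T$. For generic $\mathcal E$, the section is a surjective affine function of $H$. This follows from the solvability conditions below, since $S\mapsto\operatorname{as}(Q_0S)$ maps hermitean matrices onto antisymmetric ones. The coarea formula gives
$$\mathbb E\sum f=\frac1{\upsilon_k}\int dV\,dT\,\delta(V^*V-1)\,\mathbb E\big[\delta(XV-VT)\,|\mathrm{Res}|^2\big]f, \tag{12}$$
$$\upsilon_k=\int_{\mathbb C^{k\times k}}\delta(g^*g-1)\,dg=\frac{\pi^{k^2}}{(2\pi)^{k(k-1)/2}\prod_{j<k}j!}.$$

Let $\mathbf V=(V,\bar V)$, $J=\operatorname{diag}(\lambda1_k,\bar\lambda1_k)$ and $G_j=\mathbf V^*\Gamma^j\mathbf V$. Block indices 1 and 2 will refer to the real span of $\operatorname{Re}V,\operatorname{Im}V$ and its orthogonal complement. The constraint in (12) reads
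$$H\mathbf V=\mathbf V\operatorname{diag}(T,\bar T)-\Gamma\mathbf VJ .$$
It fixes $H_{11}$ and $H_{21}$ and leaves $H_{22}$ free. It is solvable exactly when it makes $V^*HV$ hermitean and $V^THV$ symmetric, that is, when $V^*(\Gamma-m)V=A+A^*$ and $\operatorname{as}QA=0$.

Write $\mathbf q=[Q_0]$, $\mathbf q'=J\mathbf qJ^*=J^2\mathbf q$, $\mathbf p=\mathbf q-\mathbf q'=[Q]$ and $K=(1+\mathbf q')^{-1}$. On the constraint set,
$$G_0=1+\mathbf q,\qquad G_1=mG_0+\Upsilon, \tag{13}$$
$$|H_{21}|^2=\operatorname{tr}K(G_2-G_1G_0^{-1}G_1),\qquad |H_{11}|^2=\operatorname{tr}h^2,\qquad h=\operatorname{diag}(T,\bar T)-G_0^{-1}G_1J .$$
With $d=2k^2+k$, multiplying the Gaussian densities gives
$$\begin{aligned}\mathbb E\,\delta(XV-VT)={}&\delta(\operatorname{Im}T-\sin\phi\,V^*\Gamma V)\,\delta(\operatorname{as}Q_0T)\Big(\frac N\pi\Big)^{k(N-2k)}\Big(\frac N{2\pi}\Big)^{d/2}\\ &\times(\det G_0)^{-(N-2k+1)/2}\,e^{-\frac N2|H_{21}|^2-\frac N4|H_{11}|^2},\end{aligned}\tag{14}$$
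where $\operatorname{Im}T=(T-T^*)/2i$. The exponent of $\det G_0$ has three sources:

- $-(N-2k)/2$ from $H_{21}V$;
- $-(2k+1)/2$ from $\mathbf V^*H\mathbf V$;
- $k$ from using $(V^*HV,V^THV)$ as coordinates for $H_{11}V$.

Passing from $(T,Q_0)$ to $(A,Q)$, and removing $\sin\phi$ from the first delta function, produces the factor $2^{k^2}|\eta|^{-k}$.

## 6. Integration over the Eigenvectors

The matrices $\left(\begin{smallmatrix}B&\bar C\\C&\bar B\end{smallmatrix}\right)$, with $B$ hermitean and $C$ symmetric, form a space $\mathcal R$ of dimension $d$. We give it the measure $dB\,dC$. It is unitarily conjugate to the real symmetric $2k\times2k$ matrices, and it contains every $G_j$.

At fixed $A,P,Q$, the values (13) are prescribed, and the weight (14) depends on $V$ only through $\operatorname{tr}KG_2$. We tilt this weight by
$$\Pi(\gamma)=\gamma^2K-\gamma\Theta+\Lambda,\qquad \Theta=\Upsilon+m\mathbf p,\qquad \Lambda=\Upsilon^2+(\theta-\mathbf p)/a .$$
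For small $r_0$, each $\Pi(\gamma_n)$ is a positive element of $\mathcal R$. Under $\mathbb E_\Pi$, let the rows of $V$ be independent, with densities
$$(N/\pi)^k\det\Pi(\gamma_n)^{1/2}\exp\big(-\tfrac N2\mathbf V_n\Pi(\gamma_n)\mathbf V_n^*\big).$$
Let $\delta_G$ be the delta function that imposes (13) on $(\mathbf V^*\mathbf V,\mathbf V^*\Gamma\mathbf V)$. The part $r\le r_0$ of (12) equals
$$\frac{2^{k^2}}{\upsilon_k|\eta|^k}\Big(\frac\pi N\Big)^{2k^2}\Big(\frac N{2\pi}\Big)^{d/2}\int_{r\le r_0}d\mathfrak m\,f\,(\det G_0)^{k-\frac12}e^{N\Phi}\,\mathbb E_\Pi\big[\delta_G\,\mathbb E_{H_{22}}|\mathrm{Res}|^2\big], \tag{15}$$
where
$$2\Phi=-\log\det G_0-\langle\log\det\Pi\rangle+\operatorname{tr}(\Lambda G_0-\Theta G_1)+\operatorname{tr}KG_1G_0^{-1}G_1-\tfrac12\operatorname{tr}h^2 .$$

**Lemma 2.** *Put*
$$\Phi_0=-2k\langle\log|\gamma|\rangle-\tfrac12\operatorname{tr}J^{*2}(m+\mathbf w)^2+\operatorname{tr}(m\mathbf w+\tfrac12\mathbf w^2).$$
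*On the domain of (15),*
$$\Phi=\Phi_0-\tfrac a4|\Lambda-\Omega\Omega^*|^2+\operatorname{tr}\big(\tfrac a4\mathbf w^4+\tfrac\theta2\mathbf w^2\big)+O(r^5). \tag{16}$$
*If $r_0$ is small and $|w_j|\le R\epsilon$, then $N(\Phi-\Phi_0)\le C-c(r/\epsilon)^4$.*

*Proof.* The matrices $\Upsilon,\Theta$ are $O(r)$, while $\theta,\mathbf q,\mathbf q',\Lambda$ are $O(r^2)$. We write $\simeq$ for equality up to $O(r^5)$. Since $\det K^{-1}=\det G_0$ and $m_3=0$, the first two terms of $2\Phi$ are
$$\simeq-4k\langle\log|\gamma|\rangle+m\operatorname{tr}K^{-1}\Theta+m_2\operatorname{tr}\big(\tfrac12(K^{-1}\Theta)^2-K^{-1}\Lambda\big)+a\operatorname{tr}\big(\tfrac12\Lambda^2-\Upsilon^2\Lambda+\tfrac14\Upsilon^4\big).$$
Now add $\operatorname{tr}(\Lambda G_0-\Theta G_1)$. The terms containing $\Lambda$ sum to $-\frac a2\operatorname{tr}\Lambda^2$. Because $G_1-mK^{-1}=\Theta$, those containing $\Theta$ sum to $-\frac12\operatorname{tr}\Theta^2+\operatorname{tr}(\frac\theta2+\mathbf q')\Upsilon^2$. Next,
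$$\operatorname{tr}KG_1G_0^{-1}G_1\simeq m^2\big(2k+\tfrac12\operatorname{tr}\mathbf p^2\big)+2m\operatorname{tr}(1-\mathbf q')\Upsilon+\operatorname{tr}(1-\mathbf q-\mathbf q')\Upsilon^2 .$$
Finally, $h\simeq-2m\cos\phi+h_0+\mathbf q\Upsilon J$, with $h_0=-J^*\Omega-\Omega^*J$. Using $2\cos\phi\,J\mathbf q=\mathbf q+\mathbf q'$, we find
$$-\tfrac12\operatorname{tr}h^2\simeq-\tfrac12\operatorname{tr}(h_0-2m\cos\phi)^2+m\operatorname{tr}(\mathbf q+\mathbf q')\Upsilon+\operatorname{tr}\mathbf q\Upsilon(\Omega+J\Omega^*J).$$
In the sum, all products of $m$ with $\mathbf q$ or $\mathbf q'$ cancel. Block multiplication gives
$$\operatorname{tr}\mathbf q\Upsilon(J\Omega^*J-\Omega^*)=-2\operatorname{Re}\operatorname{tr}\bar QPA^*=-\operatorname{tr}\mathbf p\,\Omega\Omega^* .$$
Also, $\operatorname{tr}\Upsilon=2\operatorname{tr}\mathbf w$, $\operatorname{tr}h_0=-2\operatorname{tr}J^*\mathbf w$ and $\operatorname{tr}(\Upsilon^2-h_0^2)=2\operatorname{tr}(1-J^{*2})\mathbf w^2$. Hence
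$$2\Phi\simeq2\Phi_0-\tfrac a2\operatorname{tr}\Lambda^2+\tfrac a4\operatorname{tr}\Upsilon^4+\tfrac\theta2\operatorname{tr}\Upsilon^2-\operatorname{tr}\mathbf p\,\Omega\Omega^* .$$
This becomes (16) on inserting
$$\operatorname{tr}\Upsilon^2=2\operatorname{tr}\mathbf w^2+2|\Omega|^2,\qquad \operatorname{tr}\Upsilon^4=2\operatorname{tr}\mathbf w^4+4\operatorname{tr}\Upsilon^2\Omega\Omega^*-2|\Omega\Omega^*|^2 .$$

For the last assertion, let $\mathcal D=\Lambda-\Omega\Omega^*$. Then $\operatorname{tr}\mathcal D=|\Omega|^2+O(\epsilon^2)$ and $|\mathbf p|\le C(|\mathcal D|+|\Omega|^2+\epsilon^2)$. Thus $|\mathcal D|\ge cr^2-C\epsilon^2$, and the error in (16) is absorbed when $r_0$ is small. ∎

The tilt was chosen to center the constraint. Indeed,
$$\Pi^{-1}=\gamma^{-2}\big(1+\mathbf q'+\Theta/\gamma+(\Upsilon^2-\Lambda)/\gamma^2\big)+O(r^3),\qquad \mathbb E_\Pi\,\mathbf V^*\Gamma^j\mathbf V=\langle\gamma^j\Pi^{-1}\rangle .$$
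For $j=0,1$, these means equal (13) up to $O(r^3)$. For $j=-1,-2$, they are $a\Upsilon+O(r^2)$ and $a+O(r)$. Call $V$ *typical* if $G_{-1}$ and $G_{-2}$ are within $N^{-1/3}$ of their means.

**Lemma 3.** *Uniformly for $r\le r_0$, we have $\mathbb E_\Pi\delta_G\le CN^d$, and atypical $V$ contribute at most $Ce^{-cN^{1/3}}$. If $r=O(\epsilon)$, then*
$$\mathbb E_\Pi\delta_G=(1+o(1))(N/2\pi)^da^{-d/2}.$$

*Proof.* At $(\xi_0,\xi_1)\in\mathcal R^2$, the characteristic function of $N(\mathbf V^*\mathbf V,\mathbf V^*\Gamma\mathbf V)$ has modulus at most
$$\prod_n\big(1+c|\xi_0+\gamma_n\xi_1|^2\big)^{-1/4}\le\big(1+c'|\xi_0|^2+c'|\xi_1|^2\big)^{-c'N}.$$
The second inequality follows by pairing eigenvalues on opposite sides of the gap. Fourier inversion now gives the density bound and the local central limit theorem.

When $r=O(\epsilon)$, the prescribed point is $O(N^{-3/4})$ from the mean. To leading order the $d$ pairs of real coordinates are uncorrelated, each with covariance $N^{-1}\left(\begin{smallmatrix}m_4&m_3\\m_3&m_2\end{smallmatrix}\right)$. This gives the asymptotic value.

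For a centered real coordinate $y$ of $G_{-1}$ or $G_{-2}$, we have $\mathbb E_\Pi e^{\pm\tau Ny}\le e^{C\tau^2N}$ for small $\tau$. Reweighting by this exponential changes $\Pi$ by $O(\tau)$, so the density bound remains valid. The Chernoff bound with $\tau=cN^{-1/3}$ finishes the proof. ∎

## 7. Average of the Resultant

**Lemma 4.** *For $r\le r_0$ and $|w_j|\le R\epsilon$, write*
$$\mathbb E_{H_{22}}|\mathrm{Res}|^2=e^{-N\Phi_0}\,|\eta|^ka^{4k^2}\epsilon^{6k^2}(N\epsilon^2/\pi)^{2k^2}\,\mathcal I_N .$$
*Then $\mathcal I_N\le CN^C$ always, and $\mathcal I_N\le C(r/\epsilon)^C$ for typical $V$. If the rescaled variables (8) are fixed and $\det Q\ne0$, then, uniformly over typical $V$,*
$$\mathcal I_N\to\int\mathcal P\,e^{-\operatorname{tr}U_t(W)}\,dY .$$

*Proof.* We reduce the average to an integral of fixed dimension and then apply Laplace's method.

• *Reduction.* The space $\{v:V^Tv=0\}$ is an invariant complement of $\mathcal E$. It is spanned by the second block and the columns of $V'=\bar V-VQ_0^{-1}$. We have $V'^TV'=\bar Q_0-Q_0^{-1}$ and $X\bar V=\bar V\bar T+\eta\Gamma\bar V$. Therefore
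$$\det(z_j-X|_{\mathbb C^N/\mathcal E})=\frac{\det(-Q_0)}{\det G_0}\det\begin{pmatrix}d_j&-\eta V^*\Gamma_{12}\\-\eta\Gamma_{21}\bar V&z_j-\lambda\Gamma_{22}-H_{22}\end{pmatrix}, \tag{17}$$
where the symmetric corner is
$$d_j=(T-z_j)Q_0^{-1}+\bar Q_0(z_j-\bar T)-\eta V^*\Gamma\bar V=\eta^2\bar\lambda\,(A-w_j)Q^{-1}+O(r).$$

We need the average of $2k$ determinants, namely (17) for $j\le k$ and their conjugates. We use the duality of [20] in the following form. For complex symmetric matrices $\mathcal M_j$,
$$\mathbb E\prod_{j=1}^{2k}\det(\mathcal M_j-H_{22})=\mathbb E\operatorname{Qdet}\big(\operatorname{diag}(\mathcal M_j)+i\mathbf Y\otimes1_{22}\big).$$
Here $1_{22}$ projects onto the second block, and $\mathbf Y$ is quaternion hermitean of size $2k$, with density proportional to $e^{-\frac N2\operatorname{tr}\mathbf Y^2}$. To verify this, write both sides as Grassmann integrals, with a $4k$-component vector $\psi_n$ for each row and the symplectic unit $\varepsilon$. Either Gaussian average produces the same factor $\exp\big(\frac1{4N}\sum_{n,n'}(\psi_n^T\varepsilon\psi_{n'})^2\big)$, summed over the second block.

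Shift the diagonal entries by $i\mathbf Y\to J^*(m+\mathbf w)+i\mathbf Y$. The weight becomes $\exp\frac N2\operatorname{tr}(J^*(m+\mathbf w)+i\mathbf Y)^2$. The lower right block of the quaternion matrix becomes $-J^{1/2}(\Gamma_{22}-\mathbf W)J^{1/2}$, where
$$\mathbf W=\mathbf w+iJ^{-1/2}\mathbf YJ^{-1/2}.$$

• *Away from the saddle.* Fix a small $r_1>0$, and let $|\mathbf Y|\ge r_1$. Put $M_n=J-(J\mathbf w+i\mathbf Y)/\gamma_n$. Use the prefactors in (17) to clear $Q_0^{-1}$ and its conjugate, and add an identity block. The resulting matrix differs from $\operatorname{diag}_n(-\gamma_nM_n)$ by a matrix of bounded rank and norm $O(1+|\mathbf Y|)$. By interlacing of singular values, the square root of its determinant has modulus at most
$$C(1+|\mathbf Y|)^C\prod_n\gamma_n^{2k}\prod_{s}\max(s,\tfrac12)^{1/2},$$
where $s$ runs over the $4k$ singular values of $M_n$. Now apply
$$\log\max(s,\tfrac12)\le\tfrac12(s^2-1)-c\min\big(1,(s^2-1)^2\big).$$
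For bounded $\mathbf Y$,
$$M_n^*M_n-1=i(\mathbf YJ-J^*\mathbf Y)/\gamma_n+\mathbf Y^2/\gamma_n^2+o(1).$$
After averaging over $n$, the first term of the inequality contributes $-m\operatorname{Re}\operatorname{tr}(iJ^*\mathbf Y)+\frac12\operatorname{tr}\mathbf Y^2+o(1)$. This cancels the dependence of the modulus of the weight on $\mathbf Y$. The second term contributes at most $-c'$, since $M_n^*M_n-1$ cannot be small for both a positive and a negative $\gamma_n$. For large $\mathbf Y$, the Gaussian dominates. The region $|\mathbf Y|\ge r_1$ thus contributes $O(e^{-cN})$ to $\mathcal I_N$.

• *Near the saddle.* For $|\mathbf Y|<r_1$, put
$$\mathcal G=\big((\Gamma-\mathbf W)^{-1}\big)_{11}.$$
Schur's formulas give
$$\operatorname{Qdet}(\Gamma_{22}-\mathbf W)=\operatorname{Qdet}(\Gamma-\mathbf W)\operatorname{Qdet}\mathcal G,\qquad \Gamma_{12}(\Gamma_{22}-\mathbf W)^{-1}\Gamma_{21}=\Gamma_{11}-\mathbf W-\mathcal G^{-1}.$$
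The quaternion determinant therefore equals
$$\operatorname{Qdet}(\Gamma-\mathbf W)\,\operatorname{Qdet}\begin{pmatrix}\operatorname{diag}(d_j,\bar d_j)+\mathbf b^T(\Gamma_{11}-\mathbf W)\mathbf b&\mathbf b^T\\ \mathbf b&\mathcal G\end{pmatrix}. \tag{18}$$
Here $\mathbf b$ is block diagonal, with $k$ copies of $\eta\lambda^{-1/2}\bar V$ and $k$ copies of its conjugate.

For the first factor of (18), we have
$$N^{-1}\log\operatorname{Qdet}(\Gamma-\mathbf W)=2k\langle\log|\gamma|\rangle-\sum_{j\ge1}\frac{m_j}j\operatorname{tr}\mathbf W^j .$$
Together with the weight, it gives an exponent equal to $N$ times
$$-\Phi_0-\tfrac{1-\bar\lambda^2}2\operatorname{tr}\mathbf Y_+^2-\tfrac{1-\lambda^2}2\operatorname{tr}\mathbf Y_-^2-\operatorname{tr}\big(\tfrac\theta2\mathbf W^2+\tfrac a4\mathbf W^4\big)+O(|\mathbf W|^5). \tag{19}$$
Here $\mathbf Y_\pm$ are the diagonal blocks of $\mathbf Y$, and we call its off-diagonal block $Y$. Since $\operatorname{Re}(1-\lambda^2)>0$, the real part of (19) is, for small $r_1$, at most
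$$-\Phi_0+C/N-c\big(|\mathbf Y_+|^2+|\mathbf Y_-|^2+|Y|^4\big). \tag{20}$$
Rescale $\mathbf Y_\pm$ by $N^{-1/2}$ and $Y$ by $\epsilon$. The normalized Gaussian integrals over $\mathbf Y_\pm$ give $|\eta|^{-k(2k-1)}$. The measure for $Y$ becomes $(N\epsilon^2/\pi)^{2k^2}dY$, and the remaining exponential tends to $e^{-\operatorname{tr}U_t(W)}$.

In the second factor of (18), pass by congruence to the basis $\mathbf V$. This costs only a fixed power of $\det G_0=1+O(r^4)$. Then $\bar V$ and $V$ become $\iota_++O(r^2)$ and $\iota_-+O(r^2)$, while $\mathcal G$ becomes
$$1\otimes\varsigma G_{-1}+\mathbf W\otimes\varsigma G_{-2}+O(|\mathbf W|^2).$$
For typical $V$ and fixed rescaled variables, this is $a\epsilon(1\otimes\varsigma\Upsilon+W\otimes\varsigma+o(1))$. After the factors $\eta\lambda^{-1/2}$ and their conjugates are removed, the corner is $(a\epsilon)^{-1}(\mathbf D+o(1))$. Including $|\det Q_0|^{2k}$ from (17), the second factor is thus
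$$|\eta|^{2k^2}a^{4k^2}\epsilon^{6k^2}\,(\mathcal P+o(1)).$$
Clearing $Q^{-1}$ as in Section 3 bounds the last bracket by a polynomial in the rescaled variables. For atypical $V$ we use only $G_{-1},G_{-2}=O(1)$, which loses a power of $N$. With (20), this gives both bounds, and dominated convergence gives the limit. ∎

*Proof of the Theorem.* Make the substitution (8) in (15). It multiplies $d\mathfrak m$ by $a^{2k}\epsilon^{2k^2+6k}$, and by (2) it turns the arguments of $f$ into those in (6).

By Lemmas 2–4, atypical $V$ contribute $o(1)$. The remaining normalized integrand is bounded by $C(r/\epsilon)^Ce^{-c(r/\epsilon)^4}$, which is integrable against $\mathfrak m$ in the rescaled variables. It converges almost everywhere to $f\int\mathcal Pe^{-S_t}dY$. The same estimates prove absolute convergence of (6).

The prefactors from (15), the substitution, Lemma 3 and Lemma 4 multiply to
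$$\frac{2^{k^2}}{\upsilon_k(2\pi)^{3d/2}}\,(aN\epsilon^4)^{3d/2}=c_k .$$
Dominated convergence and Lemma 1 complete the proof. ∎

## 8. Applications

We write $R_k$ for the limiting $k$-point function of the $\zeta_j$.

• *Density and Petermann factors.* Let $\zeta=x+iy$ and $\sigma=t+3x^2-y^2$. For $k=1$ we have $\mathbf D=0$, and (4) and (5) reduce to
$$\mathcal P=|Q|^2(|P|^2+|Y|^2),\qquad S_t=\tfrac12(|Y|^2-\sigma)^2+\tfrac\sigma2|P|^2+\tfrac14|P|^4+\tfrac12|Q-(3x+iy)P|^2 .$$
Integrating over $Q$ and the angles gives
$$R_1=\frac1{2(2\pi)^{3/2}}\int_0^\infty\!\!\int_0^\infty s(p+s)\big(2+(9x^2+y^2)p\big)\,e^{-(s-\sigma)^2/2-\sigma p/2-p^2/4}\,ds\,dp .$$
Put $I_1=\sqrt{\pi/2}\,\operatorname{erfc}(-\sigma/\sqrt2)$ and $I_2=\sqrt\pi\,e^{\sigma^2/4}\operatorname{erfc}(\sigma/2)$. Integration by parts yields
$$R_1(\zeta)=\frac{2e^{-\sigma^2/2}+2\sigma I_1+I_1I_2+(9x^2+y^2)\big(I_1+I_2e^{-\sigma^2/2}+\frac12\sigma I_1I_2\big)}{(2\pi)^{3/2}}. \tag{21}$$

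There are two independent checks. As $\sigma\to+\infty$, $R_1\sim(t+12x^2)/\pi$, which is the expansion of the density of [5] at the neck. The coefficient of $9x^2+y^2$ is $\pi^{-1}\Theta_{\mathrm{AI}^\dagger}(-\sigma)$, where $\Theta_{\mathrm{AI}^\dagger}$ is the edge profile of [12, Eq. (13)].

At the pinch, $t=\zeta=0$, the density is $(2+\pi/\sqrt2)/(2\pi)^{3/2}$. For every $t$, the limiting law of $\rho/2$ conditional on $\zeta=0$ has density $se^{-s}$. By (2), the Petermann factors at the transition are of order $N$, compared with $\sqrt N$ at a regular edge [12].

• *Level repulsion.* For $k=2$, put $A$ in Schur form, with off-diagonal entry $b$. The constraint is $Q_{11}b+Q_{12}(w_2-w_1)=0$, so
$$R_2(w_1,w_2)=C|w_1-w_2|^2\int\frac{F(w_1,w_2,b)\,d^2b}{|b|^2+\frac12|w_1-w_2|^2}.$$
Here $F$ is the integral of $\mathcal Pe^{-S_t}$ over $P$, $Y$ and the plane of admissible $Q$. It is bounded and decays rapidly in $b$.

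Let $w_1,w_2\to w$, $b\to0$ and $(w_1-w_2)/b\to0$. The plane tends to $\{Q_{11}=0\}$, the action becomes real, and $\mathbf D\to0$. Hence
$$\mathcal P\to|\det Q|^4\prod_l\operatorname{Qdet}(p_l^2+YY^\dagger),$$
where the $p_l$ are the singular values of $P$. This is positive almost everywhere, so $F$ has a positive limit. It follows that
$$R_2(w_1,w_2)\sim C_t(w)\,|w_1-w_2|^2\log\frac1{|w_1-w_2|},\qquad C_t(w)>0 .$$
The logarithm, known for $2\times2$ complex symmetric matrices [10], thus survives at the critical point.

• *Resonance scattering model.* Let $X=H+g\Gamma_0$ with $g=|g|e^{i\phi}$, and let $\Gamma_0$ have rank $M$, where $M/N$ tends to a limit in $(0,1)$. Write $\mu=(M/N)^{1/3}$ and $\nu=(1-M/N)^{1/3}$.

In the f-case of [4], $\Gamma_0$ is a projector. For Gaussian channels, $\Gamma_0=\mathcal A\mathcal A^T$, where $\mathcal A$ is an $N\times M$ matrix, independent of $H$, with independent centered Gaussian entries of variance $1/N$. Minimizing $m_2$ over the gap, using the Marchenko–Pastur law in the Gaussian case, gives $m_2=g_*^2/|g|^2$ and the following constants.

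| | $g_*^2$ | $a$ at $\lvert g\rvert=g_*$ | $Z_\phi(u)$ |
|---|---|---|---|
| Gaussian channels | $(1-\mu)^{-3}$ | $\dfrac1{\mu(1-\mu)}$ | $g(1-\mu)^2(1+\mu)+\dfrac1{g(1-\mu)}$ |
| f-case | $(\mu+\nu)^3$ | $\dfrac1{\mu\nu(\mu+\nu)}$ | $\dfrac{g\nu}{\mu+\nu}+\dfrac{(\mu+\nu)(\nu^2-\mu^2)}g$ |

The values of $g_*$ are those of [4]. In both models, (6) holds whenever $(g_*^2/|g|^2-1)\sqrt{N/a}\to t$.

For the f-case this is immediate. For Gaussian channels, eigenvalue rigidity [21] gives the following with probability $1-O(N^{-D})$, for every $D$: the norm is bounded, a neighborhood of $u$ contains no eigenvalue, and the Green's function there is within $O(N^{-3/4})$ of its Marchenko–Pastur value. We apply the theorem conditionally on $\Gamma_0$ and discard the exceptional event by taking $D>k$.

## 9. Conclusions

The structural change of the time-reversal invariant resonance model has its own local statistics, given by (6). They are the same for Gaussian channels, for fixed channels and for every $\Gamma$ satisfying (1). In the conformal coordinate they are also the same for every nonreal phase of the coupling. The hermitean model thus determines the position, scale and parameter of the critical correlations, in addition to the boundary of the cloud.

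The proof requires Gaussian $H$, a fixed phase and a merging point inside a gap of $\Gamma$. It gives convergence of all correlation functions, but we have not shown that they determine a unique point process. It also leaves open the crossover to the real Pearcey process, which the expansions of Section 2 place at $\phi\sim N^{-1/2}$.
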